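# A short convergence proof for an inexact method of partial inverses. The exact range of tolerances.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on a Hilbert space and let $A$ be a closed subspace. Burachik, Sagastizábal and Scheimberg proposed an inexact method of partial inverses for finding $x\in A$ and $y\in A^\perp$ with $y\in T(x)$. For proximal parameters bounded away from zero and relative error tolerances below some $\bar\sigma<1$, their main theorem asserts three things: weak convergence when a solution exists, a linear rate under an additional Lipschitz condition, and unboundedness when there is no solution. The theorem is false in this generality, as Alves and Lima showed. We derive the first two assertions for $\bar\sigma<1/\sqrt5$, and the third for $\bar\sigma\le1/\sqrt5$, from a single elementary inequality. Examples show that these are exactly the ranges in which the assertions are true. If the update is damped by a suitable constant, the same proof gives all three for every $\bar\sigma<1$. The proof uses no convergence theory for proximal methods and no calculus of enlargements.

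**Keywords.** maximal monotone operator, partial inverse, relative error, hybrid proximal methods, splitting methods.

**AMS Subject Classification:** 47H05, 65K05, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, $A\subset H$ a closed subspace, and $T:H\rightrightarrows H$ a maximal monotone operator. We are concerned with the problem

$$\text{find }(x,y)\in A\times A^\perp\text{ such that }y\in T(x).\tag{1}$$

The orthogonal projections of a vector $w$ onto $A$ and $A^\perp$ are denoted by $w_A$ and $w_{A^\perp}$.

Spingarn [14] solved (1) by his method of partial inverses. Burachik, Sagastizábal and Scheimberg [4] introduced a version with relative errors, called sPIM(ε). Given $(x,y)\in A\times A^\perp$, parameters $c,\eta>0$ and a tolerance $\sigma\in[0,1)$, it computes $\varepsilon\ge0$ and $\tilde x,\tilde y\in H$ such that

$$\begin{cases}\langle\tilde y-cv_A-v_{A^\perp},\ \tilde x-u_A-cu_{A^\perp}\rangle\ge-\varepsilon\quad\text{whenever }v\in T(u),&\text{(a)}\\[2pt] \|\tilde x-x+\eta(\tilde y-y)\|^2+2\eta\varepsilon\le\sigma^2\big(\|\tilde x-x\|^2+\eta^2\|\tilde y-y\|^2\big).&\text{(b)}\end{cases}\tag{2}$$

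This is system (15) of [4]. There, (a) appears as $\tilde y\in S_c^\varepsilon(\tilde x)$; we have written out the definitions of the auxiliary operator $S_c$ and of its enlargement in the sense of [3]. The next iterate is

$$x^+=x-t\eta\,\tilde y_A,\qquad y^+=y-\frac t\eta\,\tilde x_{A^\perp},\tag{3}$$

with $t=1$. We allow any constant $t>0$, since this costs nothing in the proof.

The main result of [4], Theorem 4.4, assumes $c_k>\bar c>0$ and $\sigma_k<\bar\sigma<1$, and asserts the following.

(i) If (1) has a solution, the iterates converge weakly to one.

(ii) If also the inverse of Spingarn's operator $T_A$ is Lipschitz continuous at zero, the rate is linear.

(iii) If (1) has no solution, the iterates are unbounded.

The argument in [4] is a reduction to the hybrid methods of Solodov and Svaiter. However, it combines the error test of [13] with the update of [12], and **the statement is not true for every $\bar\sigma<1$**. Alves and Lima [1, Proposition 2.11 and Remark 2.13] showed that the iteration is a case of the method of [12] when $\bar\sigma<1/\sqrt5$, and that it can diverge when $\bar\sigma>1/\sqrt5$. So the theorem cannot be proved as printed.

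We give a direct proof of each assertion on the whole range where it is true. For $t=1$, this range is $\bar\sigma<1/\sqrt5$ for (i) and (ii), and $\bar\sigma\le1/\sqrt5$ for (iii). For $t=(1-\bar\sigma^2)/(1+\bar\sigma^2)$, the same proof gives (i)–(iii) for every $\bar\sigma<1$. The idea is to write the usual distance estimate at an arbitrary point of the graph of $T_A$, rather than only at a solution. Each assertion then follows by choosing that point.

Section 2 contains two facts on the partial inverse. Section 3 proves the distance estimate. Section 4 deduces the convergence theorem and shows that the ranges above are exact. Section 5 treats splitting and compares the proof with earlier ones.

## 2 Zeros of the partial inverse

The *partial inverse* $T_A$ of [14] is the operator with graph

$$G:=\{(p,q)=(u_A+v_{A^\perp},\ v_A+u_{A^\perp})\ :\ v\in T(u)\}.\tag{4}$$

Here $q=0$ exactly when $(u,v)$ solves (1). Hence the set of zeros of $T_A$ is

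$$Z:=\{p:(p,0)\in G\}=\{x+y:(x,y)\text{ solves (1)}\}.$$

The only theorem on monotone operators used in the convergence proof is Minty's [6]: *a monotone operator $T$ on $H$ is maximal if and only if $I+T$ is onto.* It enters only in the linear rate.

**Lemma 2.1** *(i) Suppose that $\limsup_k\langle q,w^k-p\rangle\le0$ for every $(p,q)\in G$. Then every weak subsequential limit of $\{w^k\}$ lies in $Z$.*

*(ii) Every $z\in H$ equals $p+q$ for some $(p,q)\in G$.*

*Proof.* (i) Let $w$ be such a limit. For $v\in T(u)$ and $(p,q)$ as in (4),

$$\langle v-w_{A^\perp},u-w_A\rangle=\langle v_A,u_A-w_A\rangle+\langle u_{A^\perp},v_{A^\perp}-w_{A^\perp}\rangle=\langle q,p-w\rangle\ge0.$$

Since $T$ is maximal, $w_{A^\perp}\in T(w_A)$, so $w\in Z$.

(ii) In (4) we have $p+q=u+v$, so this is Minty's theorem. □

For the linear rate we assume that there are $L,\tau>0$ such that

$$\operatorname{dist}(p,Z)\le L\|q\|\qquad\text{whenever }(p,q)\in G\text{ and }\|q\|\le\tau.\tag{5}$$

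Lipschitz continuity of $T_A^{-1}$ at zero, as defined in [10], means that (5) holds and $Z$ is a singleton. We shall not need $Z$ to be a singleton.

## 3 An inequality for approximate solutions

In this section $\eta=1$. Given one step (2)–(3), put

$$z:=x+y,\qquad\tilde z:=\tilde x_A+\tilde y_{A^\perp},\qquad d:=\tilde y_A+\tilde x_{A^\perp},\qquad e:=z-\tilde z,\qquad r:=\sqrt{\|d\|^2+\|e\|^2}.$$

Then (3) reads $z^+:=x^++y^+=z-td$. Define

$$\gamma(t,\sigma):=t(1-\sigma^2)-\tfrac23t^2(1+\sigma^2).$$

In particular, $\gamma(1,\sigma)=(1-5\sigma^2)/3$.

**Lemma 3.1** *We have $(1-\sigma^2)r\le2\|d\|$. Moreover, for every $(p,q)\in G$,*

$$\|z^+-p\|^2+\gamma(t,\sigma)\,r^2+2tc\,\langle q,\tilde z-p\rangle\ \le\ \|z-p\|^2.\tag{6}$$

*Proof.* Let $(p,q)$ be as in (4). The inner product in (2)(a) equals

$$\langle\tilde y_A-cv_A,\tilde x_A-u_A\rangle+\langle\tilde x_{A^\perp}-cu_{A^\perp},\tilde y_{A^\perp}-v_{A^\perp}\rangle=\langle d-cq,\tilde z-p\rangle.$$

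Also $\tilde x-x=d_{A^\perp}-e_A$ and $\tilde y-y=d_A-e_{A^\perp}$. Thus (2) says that

$$\langle d-cq,\tilde z-p\rangle\ge-\varepsilon,\qquad\|d-e\|^2+2\varepsilon\le\sigma^2r^2.\tag{7}$$

Expanding the square in the second inequality gives

$$2(\langle d,e\rangle-\varepsilon)\ge(1-\sigma^2)r^2.\tag{8}$$

The first claim follows, because $\langle d,e\rangle\le\|d\|r$. Next, $\frac12\|d\|^2\le\|e\|^2+\|d-e\|^2$, and so

$$\tfrac32\|d\|^2\le r^2+\|d-e\|^2\le(1+\sigma^2)r^2.\tag{9}$$

Finally, by the first inequality in (7),

$$\begin{aligned}\|z-p\|^2-\|z^+-p\|^2&=2t\langle d,\tilde z-p\rangle+2t\langle d,e\rangle-t^2\|d\|^2\\&\ge2tc\langle q,\tilde z-p\rangle+2t(\langle d,e\rangle-\varepsilon)-t^2\|d\|^2.\end{aligned}$$

Inserting (8) and (9) gives (6). □

## 4 Convergence of the inexact method

### 4.1 The algorithm

**Algorithm sPIM(ε) with step $t$**

**Step 0.** (Initialization) Fix $\eta,t>0$ and $(x^0,y^0)\in A\times A^\perp$. Set $k:=0$.

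**Step 1.** (Approximate solution) Choose $c_k>0$ and $\sigma_k\in[0,1)$. Find $(\varepsilon_k,\tilde x^k,\tilde y^k)$ satisfying (2) with the data $(x^k,y^k,c_k,\sigma_k)$.

**Step 2.** (Update) Compute $(x^{k+1},y^{k+1})$ by (3), increase $k$ by one, and return to Step 1. □

For $t=1$ this is the method of [4], except that the latter stops when $(\tilde x^k,\tilde y^k)=(x^k,y^k)$. In that case (3) leaves the iterate unchanged, and we regard the same step as repeated forever. The theorem below therefore covers finite termination too.

### 4.2 The convergence theorem

We measure distances in $A\times A^\perp$ with the norm $(\|x\|^2+\eta^2\|y\|^2)^{1/2}$.

**Theorem 4.1** *Suppose that $c_k\ge\bar c>0$, $\sigma_k\le\bar\sigma<1$ and $\gamma:=\gamma(t,\bar\sigma)>0$. The last condition holds, in particular, in each of the cases*

$$t=1\ \text{ and }\ \bar\sigma<1/\sqrt5;\qquad\qquad t=\frac{1-\bar\sigma^2}{1+\bar\sigma^2}\ \text{ and }\ \bar\sigma<1.$$

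*(i) If (1) has a solution, then $\{(x^k,y^k)\}$ converges weakly to a solution.*

*(ii) Suppose in addition that (5) holds, and let $D_k$ be the distance from $(x^k,y^k)$ to the solution set. There is $\theta<1$ such that $D_{k+1}\le\theta D_k$ for all large $k$, and the distance from $(x^k,y^k)$ to its limit is at most $2D_k$. In particular, if $T_A^{-1}$ is Lipschitz continuous at zero, the iterates converge Q-linearly to the unique solution.*

*(iii) If (1) has no solution, then $\{(x^k,y^k)\}$ is unbounded. This also holds when $\gamma=0$.*

*Proof.* We may assume $\eta=1$. Indeed, multiplying $T$, $y^k$, $\tilde y^k$ and $\varepsilon_k$ by $\eta$ turns (2)–(3) into the same relations with $\eta=1$. It replaces each $(p,q)\in G$ by $(p_A+\eta p_{A^\perp},\ \eta q_A+q_{A^\perp})$, so (5) persists with other constants.

Now $(x,y)\mapsto x+y$ is a linear isometry of $A\times A^\perp$ onto $H$, and it suffices to study $z^k=x^k+y^k$. Every step satisfies (2) with $\sigma=\bar\sigma$. In the notation of Section 3, Lemma 3.1 gives

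$$\|z^{k+1}-p\|^2+\gamma r_k^2+2tc_k\langle q,\tilde z^k-p\rangle\le\|z^k-p\|^2\qquad\text{for all }(p,q)\in G.\tag{10}$$

(i) Take $p\in Z$ and $q=0$ in (10). Then $\|z^k-p\|$ is nonincreasing and $r_k\to0$. Hence $\{z^k\}$ is bounded, $z^{k+1}-z^k\to0$ and $\tilde z^k-z^k\to0$.

For any fixed $(p,q)\in G$ it follows that $\|z^k-p\|^2-\|z^{k+1}-p\|^2\to0$. Since $c_k\ge\bar c$, (10) gives $\limsup_k\langle q,z^k-p\rangle\le0$. By Lemma 2.1(i), every weak subsequential limit of $\{z^k\}$ lies in $Z$.

If $p,p'$ are two such limits, then $\|z^k-p\|^2-\|z^k-p'\|^2$ converges, and hence so does $\langle z^k,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. The bounded sequence $\{z^k\}$ therefore converges weakly to some $z^\infty\in Z$.

(ii) Given $k$, use Lemma 2.1(ii) to choose $(p,q)\in G$ with $p+q=z^k$. Then (10) yields

$$2tc_k\langle q,q-e^k\rangle\le\|q\|^2-\|q-td^k\|^2\le2t\langle q,d^k\rangle.$$

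Thus $\|q\|^2\le\langle q,e^k+d^k/c_k\rangle$, and $\|q\|\le(1+1/\bar c)r_k$. Since $r_k\to0$, (5) applies for all large $k$ and gives

$$D_k\le\|q\|+\operatorname{dist}(p,Z)\le Cr_k,\qquad C:=(1+L)(1+1/\bar c).$$

Now use (10) with $q=0$ and take the infimum over $p\in Z$. For all large $k$,

$$D_{k+1}^2\le D_k^2-\gamma r_k^2\le(1-\gamma/C^2)D_k^2.$$

Lastly, each $p\in Z$ satisfies $\|z^\infty-p\|\le\lim_j\|z^j-p\|\le\|z^k-p\|$. Hence $\|z^k-z^\infty\|\le2D_k$.

(iii) Let $\gamma\ge0$ and suppose that $\{z^k\}$ is bounded. Then $d^k=(z^k-z^{k+1})/t$ is bounded. By Lemma 3.1 so is $r_k$, and hence so is $\tilde z^k$. Therefore the averages

$$w^n:=\frac{\sum_{k<n}c_k\tilde z^k}{\sum_{k<n}c_k}$$

have a weakly convergent subsequence. Summing (10) over $k<n$ gives

$$\langle q,w^n-p\rangle\le\frac{\|z^0-p\|^2}{2t\bar c\,n}\qquad\text{for all }(p,q)\in G.$$

By Lemma 2.1(i), $Z$ is nonempty. □

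### 4.3 The range of tolerances for $t=1$

In both examples $A=H$, $t=\eta=c_k=1$ and $\varepsilon_k=0$. Then $y^k=0$ and $T_A=T$, and (2)–(3) become

$$\tilde y^k\in T(\tilde x^k),\qquad\|\tilde x^k+\tilde y^k-x^k\|^2\le\sigma_k^2\big(\|\tilde x^k-x^k\|^2+\|\tilde y^k\|^2\big),\qquad x^{k+1}=x^k-\tilde y^k.\tag{11}$$

Divergence for $\bar\sigma>1/\sqrt5$ is due to Alves and Lima [1, Remark 2.13]. The first example includes the endpoint, and the second concerns assertion (iii).

**Example 4.2** Let $H=\mathbb R$ and let $T$ have graph $\{0\}\times\mathbb R$. The unique solution of (1) is $(0,0)$, and $T_A^{-1}\equiv0$ is Lipschitz continuous. Put

$$x^k=(-1)^k\Big(1+\frac1{k+1}\Big),\qquad\tilde x^k=0,\qquad\tilde y^k=x^k-x^{k+1}.$$

With $\lambda_k:=|x^{k+1}/x^k|<1$, the relations (11) hold for

$$\sigma_k^2=\frac{\lambda_k^2}{1+(1+\lambda_k)^2}<\frac15.$$

The sequence $\{x^k\}$ does not converge.

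**Example 4.3** Let $\bar\sigma>1/\sqrt5$, $H=\mathbb R^2$ and $T=\partial f$, where $f(a,b)=\max\{\exp(-a),2|b|\}$. This convex function has no minimizer, so (1) has no solution. Choose $\alpha\in(0,1)$ so small that

$$\sigma^2:=\frac{(1+\alpha)^2}{(1-\alpha)^2+4}<\bar\sigma^2,$$

and then choose $a$ with $\exp(-a)<2\alpha$. The points

$$x^k=(a,(-1)^k),\qquad\tilde x^k=(a,(-1)^k\alpha),\qquad\tilde y^k=\nabla f(\tilde x^k)=(0,2(-1)^k)$$

satisfy (11) with $\sigma_k=\sigma$. The sequence $\{x^k\}$ is bounded.

**Corollary 4.4** *Fix $\bar\sigma\in(0,1)$, and consider all problems (1) and all runs of the method with $t=1$, $\inf_kc_k>0$ and $\sigma_k<\bar\sigma$. Each of the assertions (i) and (ii) of [4, Theorem 4.4] holds for all of them if and only if $\bar\sigma<1/\sqrt5$. Assertion (iii) holds for all of them if and only if $\bar\sigma\le1/\sqrt5$.*

*Proof.* Sufficiency is Theorem 4.1 with $\gamma=(1-5\bar\sigma^2)/3$. Necessity follows from the two examples. □

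## 5 Application to splitting

### 5.1 The algorithm

Let $T_1,\dots,T_n$ be maximal monotone operators on $H$, and consider the inclusion $0\in T_1(x)+\dots+T_n(x)$. As in [14, 4], this is problem (1) in $H^n$ for the product operator $\mathcal T=T_1\times\dots\times T_n$ and the diagonal subspace $A$. The complement $A^\perp$ consists of the vectors with $\sum_iy_i=0$. The operator $\mathcal T$ is maximal monotone, by Minty's theorem applied in each factor.

Given $x^k$ and vectors $y_i^k$ with zero sum, the splitting method of [4] finds, for each $i$, a triple $(\varepsilon_{i,k},\tilde x_i^k,\tilde y_i^k)$ with $\varepsilon_{i,k}\ge0$ and

$$\begin{cases}\langle\tilde y_i^k-v,\tilde x_i^k-u\rangle\ge-\varepsilon_{i,k}\quad\text{whenever }v\in T_i(u),\\[2pt]\|\tilde x_i^k-x^k+\tilde y_i^k-y_i^k\|^2+2\varepsilon_{i,k}\le\sigma_k^2\big(\|\tilde x_i^k-x^k\|^2+\|\tilde y_i^k-y_i^k\|^2\big).\end{cases}$$

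Summing over $i$ gives (2) for $\mathcal T$, with $c=\eta=1$ and $\varepsilon=\sum_i\varepsilon_{i,k}$. The update (3) becomes

$$x^{k+1}=x^k-\frac tn\sum_j\tilde y_j^k,\qquad y_i^{k+1}=y_i^k-t\Big(\tilde x_i^k-\frac1n\sum_j\tilde x_j^k\Big).$$

Thus Theorem 4.1 applies to this method, under the same conditions on $t$ and $\bar\sigma$.

### 5.2 Comparison with other proofs

The shortest earlier route known to us for $t=1$ and $\bar\sigma<1/\sqrt5$ has three stages.

1. Lemmas 3.1 and 3.2 and Proposition 4.3 of [4] relate the enlargements of $T$, $S_c$ and $(\eta T)_A$, and identify the method with a hybrid iteration for $(\eta T)_A$.
2. Lemma 2.10 and Proposition 2.11 of [1] solve a quadratic inequality to convert the error test into that of [12], with a different tolerance.
3. The convergence theory of [12] is applied. A concise proof of its weak convergence part is given by Svaiter [15, Lemma 2.9, Theorems 3.1 and 4.3], using the weak–strong closedness of the enlargement. The linear rate requires a further argument. For unboundedness, [4] only points to the technique of [12].

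Here the first two stages are replaced by the few lines (7)–(9), and the third by three uses of (10). The pair $(p,q)$ is held fixed for weak convergence and is chosen with $p+q=z^k$ for the rate. Summing over $k$ gives existence of a solution. The errors $\varepsilon_k$ disappear in Lemma 3.1, so no closedness property or transportation formula for enlargements is needed. Nor does (iii) need the truncation of the operator and the sum theorem used in Rockafellar's argument [10].

The individual ingredients have earlier sources. The exchange of components is Spingarn's [14], and its compatibility with $\varepsilon$ is the observation behind [4, Lemma 3.1]. For $q=0$, estimates like (6) are the basis of [12, 13]. Adjusting the step length is also an established device, used in the projection steps of [13] and, more recently, [5]. Testing against the whole graph and averaging is the ergodic argument of Brézis and Lions [2] and Passty [9]; averages of hybrid iterates are studied in [7]. The argument for uniqueness of the weak limit is Opial's [8]. Comparison with an exact resolvent point is the usual way to obtain a linear rate [10, 11, 12]. The threshold $1/\sqrt5$ is due to [1].

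What this paper contributes is the direct derivation of all three assertions from (6), the short bound (9) that produces the threshold, and the two examples that complete Corollary 4.4.
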